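\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Oh}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\E}{\mathrm{E}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\title{Shuffling Sets in Doubly Logarithmic Time --\\
Communication-Free Sampling with Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling without replacement from $N$ numbers on processors that share a random hash function, do not communicate, and may be slow or crash. The main result is a random bijection $\pi$ that maps every fixed set of at most $n$ indices to a nearly uniform set of the same size. The total variation error is $N^{-\alpha}$ for any desired constant $\alpha$. One value of $\pi$ takes constant space and worst-case time $\Oh{\lambda}$, where
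\[
\lambda=1+\log\frac{\log 2N}{\log(2N/n)}=\Oh{\log\log N}.
\]
Thus any $n$ values form a nearly uniform sample, provided that their indices are chosen independently of the hash function. For $n=\Theta(N)$, the best previous bound known to us is $\Oh{\log N}$. We also prove a matching lower bound. With words of $\Theta(\log N)$ bits, every method that computes each value separately and never produces duplicates needs average time $\Omega(\lambda)$. This holds even if it only has to work for a random half of $n$ indices, with error $1/2$.
\end{abstract}

\section{Introduction}

Sampling \emph{with} replacement is an ideal parallel task. Each processor draws numbers at its own pace, and whatever has been drawn at the end is a valid sample. Nobody has to wait for a slow processor or take over from a crashed one. Sampling \emph{without} replacement is harder, because the processors must avoid each other's numbers.

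\citet{SLHSD18} showed that a shared hash function can provide this coordination. Their algorithm draws $n$ out of $N$ numbers on $p$ processors in time $\Oh{n/p+\log p}$ without communication. However, each processor owns a subrange, so the sample is biased until all of them have finished. For processors of unequal speed they turn to work stealing, and they list load balancing among the few things that still require communication.

This paper asks what it costs to make the output of \emph{every} subset of the processors a uniform sample. One solution is to evaluate a random permutation at disjoint sets of indices. This takes $\Oh{\log N}$ hash evaluations per value with known methods, and $(\log N)^{\Omega(1)}$ are necessary \citep{AGMRS26}. But a sample is a set, and the order of its elements need not be random. We show that this makes the problem exponentially easier, although it does not bring the cost down to a constant. For $n=\Theta(N)$, computing one value takes time $\Theta(\log\log N)$. For general $n$ it takes time $\Theta(\lambda)$ with
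\[
\lambda=\lambda(n,N)=1+\log\frac{\log 2N}{\log(2N/n)}\ .
\]
The upper bound has inverse polynomial error. The lower bound allows constant error, but assumes that duplicates never occur. Both assume words of $\Theta(\log N)$ bits. In terms of cards, a deck of red and black cards can be shuffled so that any card can be traced in $\Oh{\log\log N}$ steps, and this is optimal.

Section~\ref{s:prelim} gives the model and reviews earlier work. Section~\ref{s:alg} presents the algorithm and Section~\ref{s:lower} the lower bound. Section~\ref{s:gen} covers load balancing, online sampling, and membership queries. Section~\ref{s:concl} discusses limitations and open problems.

\section{Preliminaries and Related Work}\label{s:prelim}

We write $a..b$ for $\{a,\ldots,b\}$ and $[m]$ for $0..m-1$. Logarithms and entropies are binary. The $p$ processing elements (PEs) are word RAMs with $w=\Theta(\log N)$ bits per word, where $w\ge\max(2,\log N)$. Integer arithmetic, shifts, and $\floor{\log x}$ take constant time. All PEs can evaluate, or \emph{probe}, a hash function $h$ in constant time. It maps keys of $\Oh1$ words to independent uniform words. We also call the keys \emph{cells} and write $h_c$ for the content of cell $c$.

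A random permutation $\pi$ of $[N]$ is an \emph{$(n,\varepsilon)$-set shuffle} if, for every $A\subseteq[N]$ with $|A|\le n$, the set $\pi(A)$ is within total variation distance $\varepsilon$ of a uniform $|A|$-subset of $[N]$. For $n=N$ and $\varepsilon=0$, this is the uniform interleaver of coding theory \citep{BM96}.

In Section~\ref{s:alg}, $\|\cdot\|$ is the $\ell_1$ norm, and the \emph{distance} of two random variables is the $\ell_1$ distance of their laws, i.e., twice the total variation distance. We identify sets with their 0/1 indicator vectors. Applying an independent random permutation to a random set or tuple cannot increase its distance from uniform. Table~\ref{tab} lists the algorithms discussed below.

\begin{table}[t]
\centering
\caption{Communication-free samplers. All but Algorithm~P are approximate.}\label{tab}
\small
\begin{tabular}{llll}\toprule
Abbrv. & Source & Time $\Oh{\cdot}$ & What is uniform\\\midrule
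P (parallel) & \citet{SLHSD18} & $n/p+\log p$ per PE & the complete output\\
O (oblivious) & \citet{MR14} & $\log N$ per value & the whole permutation\\
F (Feistel) & \citet{HR10} & $1$ per value & any $N^{1-\Omega(1)}$ values\\
G (grid) & Section~\ref{ss:grid} & $\lambda$ per value & any $n$ values, as a set\\\bottomrule
\end{tabular}
\end{table}

\paragraph*{Algorithm P}
\citet{SLHSD18} bisect the range recursively and split the sample size with hypergeometric deviates derived from $h$. Given ideal deviates, the result is exact and can be produced in sorted order. If a PE is missing, its subrange contains no samples.

\paragraph*{Algorithm O}
An oblivious shuffle allows one card to be traced without tracing the others. Swap-or-not \citep{HMR12} mixes any fixed fraction less than one of the cards in $\Oh{\log N}$ rounds. \citet{MR14} mix all cards in logarithmic expected time per card. \citet{Czu15} gives switching networks of depth $\Oh{\log^2N}$, and a recent preprint obtains depth $\Oh{\log N}$ for the Thorp shuffle when $N$ is a power of two \citep{OAI26}. All of these are set shuffles. We know of no earlier set shuffle with time $o(\log N)$ for $n=\Theta(N)$.

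\paragraph*{Algorithm F}
Unbalanced Feistel networks with a constant number of rounds mix $N^{1-\delta}$ cards, for any fixed $\delta>0$ \citep{HR10}; see also \citet{NR99} and \citet{MRS09}. So the case $\lambda=\Oh1$ of our upper bound is essentially known. Section~\ref{ss:feistel} gives a version for arbitrary range sizes, with a coupling proof in the style of Hoang and Rogaway.

\paragraph*{Lower bounds}
The study of cell-probe lower bounds for sampling goes back to \citet{Vio12,Vio23}. The closest result to ours is that of \citet{AGMRS26}: a nearly uniform permutation needs $(\log N)^{1/2-o(1)}$ probes. By Theorem~\ref{thm:upper}, this bound fails for set shuffles. We borrow two of their ideas. One is to fix frequently probed cells adaptively, which builds on \citet{BIL12}. The other is to bound an entropy by leaving one input free at a time. We combine these with a packing argument and a sum over $\Theta(\log\log N)$ scales.

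\section{Shuffling Sets}\label{s:alg}

Arrange $m$ positions in a grid with about $m^{1/32}$ rows. A random set is uniform if the numbers of its elements in the rows have the right joint distribution and each row is then shuffled. We show that a constant-time permutation already gets these numbers nearly right, for every input set. Each element then follows only its own row, so the recursion has depth $\Oh{\log\log N}$.

The difficulty is that there are very many small subproblems, each with an error that is only polynomially small in its own size. A union bound over them is useless. We therefore show that each level also \emph{repairs} the failure of any one of its rows.

Throughout, $m_0$ is a sufficiently large absolute constant, and the constants hidden in error bounds do not depend on it. Every random choice is read from $h$ under its own key. Until the end of the proof of Theorem~\ref{thm:upper}, we assume that such a choice is exactly uniform in its range.

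\subsection{Shuffling Few Elements (Algorithm F)}\label{ss:feistel}

We define a random permutation $F_m$ of $[m]$. For $m\le m_0$ it is a uniform permutation, recomputed from $h$ in each call.

For $m>m_0$, let $q=2^{\floor{(\log m)/128}}$, $q_1=\cdots=q_{127}=q$, and $q_{128}=\floor{m/q^{127}}$. All $q_j$ are $\Theta(m^{1/128})$, and their product $M$ satisfies $m(1-1/q)\le M\le m$. Write the elements of $[M]$ with 128 digits, the $j$-th having radix $q_j$. A \emph{$j$-line} is a set of $q_j$ points that differ only in digit $j$.

A \emph{pass} consists of steps $j=1,\ldots,128$, where step $j$ shifts every $j$-line cyclically by an independent uniform amount. A \emph{round} is a uniform cyclic shift of $[m]$ followed by two passes, which leave points outside $[M]$ unchanged. Let $\Phi_1$ and $\Phi_2$ each consist of $R$ independent rounds, for a large constant $R$, and put $F_m=\Phi_1^{-1}\circ\Phi_2$.

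\begin{lemma}\label{lem:F}
$F_m$ and $F_m^{-1}$ can be evaluated in constant time. Each maps any fixed tuple of $t\le m^{63/64}$ distinct points to within distance $m^{-100}$ of a uniform tuple of distinct points.
\end{lemma}
\begin{proof}
The time bound and the case $m\le m_0$ are clear. Since $F_m$ and $F_m^{-1}$ have the same law, it suffices to analyze $\Phi_2$.

Two distinct points of $[M]$ lie on a common $j$-line at step $j$ of the second pass with probability at most $q_j/M$. Indeed, each of the 127 preceding steps must leave them agreeing in the digit $i$ that it updates. If they are on different $i$-lines, this has probability $1/q_i$. If they are on the same $i$-line, it is impossible.

Now take two tuples that share a set $T$ of $t-1$ entries and have $x$ and $y$ as the remaining entry. We couple one round for the two tuples. They use the same shift of $[m]$ and the same first pass. In the second pass they use the same shifts on all lines that meet the current image of $T$. Whenever the lines of $x$ and of $y$ both avoid this image, we choose their shifts so that $x$ and $y$ get the same uniform new digit. All other shifts are independent. Each tuple sees a correctly distributed round.

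The tuples are equal afterwards unless $x$ or $y$ is shifted out of $[M]$ or shares a line with a point of $T$ during the second pass. This has probability $\eta=\Oh{1/q+tq/m}=\Oh{m^{-1/128}}$. After $R$ rounds their distance is thus at most $2\eta^R$.

Any two tuples of distinct points are connected by at most $2t$ changes of one entry, and a uniform tuple stays uniform. So the distance from uniform is at most $4t\eta^R\le m^{-100}$.
\end{proof}

\subsection{Shuffling Arbitrary Sets (Algorithm G)}\label{ss:grid}

Figure~\ref{fig:G} gives pseudocode. Position $ib+c$ lies in row $i\in[r]$ and column $c\in[b]$. The last $m-rb<r$ positions are the \emph{leftover}. After applying $F_m$, we permute each column $c$ by its own permutation $\sigma_c$ of $[r]$. This permutation first applies an independent copy of $F_r$. It then picks a uniform pair of rows and swaps them with probability $1/2$. Finally, we recurse in each row. The keys passed to $h$ include the recursion level and the offset of the subproblem, so different subproblems are independent.

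\begin{figure}[h]
\begin{tabbing}
\hspace{1.5em}\=\hspace{8.3cm}\=\kill
\textbf{Function} $\mathit{grid}(x,m,n)$\\
\> $x:=F_m(x)$\\
\> \textbf{if} $m\le m_0$ \textbf{then return} $x$\\
\> $r:=2^{\floor{(\log m)/32}}$;\quad $b:=\floor{m/r}$ \> // $r$ rows, $b$ columns\\
\> \textbf{if} $n\le m/r$ \textbf{or} $x\ge rb$ \textbf{then return} $x$ \> // sparse case or leftover\\
\> $c:=x\bmod b$;\quad $i:=\sigma_c(\floor{x/b})$ \> // column step\\
\> \textbf{return} $ib+\mathit{grid}(c,b,\min(b,\floor{2n/r}))$ \> // with the keys of row $i$
\end{tabbing}
\caption{Algorithm G, which computes the image of $x\in[m]$ and shuffles sets of size at most $n$.}\label{fig:G}
\end{figure}

\begin{theorem}\label{thm:upper}
In the model of Section~\ref{s:prelim}, for every constant $\alpha>0$ and all $1\le n\le N$, the composition $\pi$ of a constant number of independent copies of $\mathit{grid}(\cdot,N,n)$ is an $(n,N^{-\alpha})$-set shuffle. It is a bijection for every $h$. Both $\pi(x)$ and $\pi^{-1}(x)$ take worst-case time $\Oh{\lambda}$ without preprocessing, and $\pi(x)$ needs $\Oh1$ words of space.
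\end{theorem}
\begin{proof}
Every step is a bijection. Each level takes constant time, and the recursion is a loop that accumulates an offset. For the inverse, we find the subproblems containing $x$ from the top down and undo the steps from the bottom up.

\medskip\noindent\emph{Depth.}
We have $m/(2r)\le b\le 2m^{31/32}\le m^{63/64}$. So $\log m$ shrinks by a constant factor per level, and the depth is at most some $J_0=\Oh{\log\log N}$. The density $n/m$ grows by a factor of at most $4$ per level, and the recursion stops once it is at most $m^{-1/32}$.

If $N/n\ge16^{J_0}$, the density never exceeds $\sqrt{n/N}$. The recursion then stops once $m\le(N/n)^{16}$, which takes $\Oh\lambda$ levels. Otherwise $\log(2N/n)=\Oh{\log\log N}$, and so $J_0=\Oh\lambda$.

\medskip\noindent\emph{Error of one copy.}
We show the following by induction on $m$:
\begin{equation}\label{eq:ind}
\text{if $|A|=k\le n$, then $\mathit{grid}(A,m,n)$ has distance at most $m^{-1/8}$ from uniform.}
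\end{equation}
This is trivial for $m\le m_0$. If $\min(k,m-k)\le m/r$, it follows from Lemma~\ref{lem:F} applied to $A$ or its complement. So assume $m/r<k<m-m/r$.

Let $\mu$ be the law of the image of $A$ after the column step, and let $\nu$ be the uniform law on $k$-subsets. The \emph{$i$-view} of a set consists of the contents of row $i$, the contents of the leftover, and the number of elements in each other row. By Lemma~\ref{lem:view} below, for every $i$ the $i$-views under $\mu$ and $\nu$ have distance at most $\theta=\Oh{m^{-9/64}}$.

Call a row \emph{overfull} if it has more than $2n/r$ elements. Under $\nu$, the number of elements in a row is hypergeometric, with mean and variance at most $n/r$. By Chebyshev's inequality, some row is overfull with probability at most $r\cdot r/n\le r^3/m$. Under $\mu$ this probability is at most $r^3/m+\theta$.

Let $U$ be the transition matrix on $\{0,1\}^b$ of a uniform permutation. Let $K$ be the transition matrix of the recursive call, except that it agrees with $U$ on overfull inputs. We let tensor products of such matrices act on the rows of the grid and fix the leftover. The law of the output is then within $2(r^3/m+\theta)$ of $\mu K^{\otimes r}$. Since $K$ preserves the uniform law on the vectors of each weight, $\nu K^{\otimes r}=\nu$.

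Write $K=U+\Gamma$. By induction, $\|\Gamma(x,\cdot)\|\le\varepsilon:=b^{-1/8}$ for all $x$. Expanding the product gives
\[
\mu K^{\otimes r}-\nu=\sum_{B\subseteq[r]}(\mu-\nu)\bigl(\Gamma^{\otimes B}\otimes U^{\otimes([r]\setminus B)}\bigr).
\]
Each term has norm at most $2\varepsilon^{|B|}$. If $B\subseteq\{i\}$, the matrix depends on its input only through the $i$-view, so the norm is at most $\theta\varepsilon^{|B|}$. Since $r\varepsilon=\Oh{m^{-23/256}}\le1$, the terms with $|B|\ge2$ contribute at most $2(e^{r\varepsilon}-1-r\varepsilon)\le2(r\varepsilon)^2$. The total distance is at most
\[
2(r^3/m+\theta)+\theta(1+r\varepsilon)+2(r\varepsilon)^2=\Oh{m^{-9/64}}.
\]
This is at most $m^{-1/8}$ for $m>m_0$, which proves~\eqref{eq:ind}.

\medskip\noindent\emph{Reducing the error.}
Let $P$ be the transition matrix of one copy on $k$-subsets of $[N]$, and let $\Pi$ be that of a uniform permutation. Since $P\Pi=\Pi P=\Pi$, we have $P^j-\Pi=(P-\Pi)^j$. So $j=\ceil{8\alpha}$ copies have distance at most $N^{-\alpha}$ from uniform.

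Finally, $\pi$ depends on polynomially many random choices, each from a range of polynomial size. We obtain each choice by reducing a sufficiently large constant number of hash words modulo its range. This adds at most $N^{-\alpha}$ to the distance. The total variation distance is half of the sum.
\end{proof}

\begin{lemma}\label{lem:view}
Let $m>m_0$, $m/r<k<m-m/r$, and $i\in[r]$. The $i$-views under $\mu$ and $\nu$ have distance $\Oh{m^{-9/64}}$.
\end{lemma}
\begin{proof}
Put $s=r-1$, and let $e_a$ denote the unit vectors. A random vector $V\in\{0,1\}^s$ is \emph{regular of type $j$} if the following hold.
\begin{enumerate}
\item[(a)] $V$ has exactly $j$ ones.
\item[(b)] All $\E[V_a]$ and $\E[V_aV_{a'}]$ are within $b^{-2}$ of their values for a uniform vector with $j$ ones.
\item[(c)] If $0<j<s$, then for all $a\ne a'$ the law of $V$ has a mixture component of weight $r^{-3}$ that is the law of $V^*+\xi$. Here $\xi$ is uniform on $\{e_a,e_{a'}\}$ and independent of $V^*$.
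\end{enumerate}
We call the types $0<j<s$ \emph{mixed}.

\medskip\noindent\emph{Columns are regular.}
Let $Y=F_m(A)$, let $Z$ be the set after the column step, and let $z$ be row $i$ of $Z$. Let $V_c\in\{0,1\}^s$ be column $c$ of $Z$ without row $i$. Given $(Y,z)$, the $V_c$ are independent and have fixed weights. We claim that they are regular.

By Lemma~\ref{lem:F}, given $Y$, any three entries of a column are within distance $r^{-100}\le m^{-3}$ of their law under a uniform permutation of that column. This holds both before and after the swap. Under a uniform permutation, each possible value of $z_c$ has probability at least $1/r$. Conditioning on $z_c$ thus leaves an error of $\Oh{rm^{-3}}\le b^{-2}$, which gives~(b).

For (c), consider the event that the pair $\{a,a'\}$ is picked and that its two entries differ. Given $Y$ and $z_c$, this event has probability
\[
(1-o(1))\binom r2^{-1}\frac{2j(s-j)}{s(s-1)}\ge r^{-3}.
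\]
On this event the coin for the swap does not affect $z_c$, and it supplies $\xi$.

\medskip\noindent\emph{Types are concentrated.}
Define $Y',Z',z',V'_c$ in the same way, starting from a uniform $k$-subset. Then $Z'$ has law $\nu$. Let $C_j$ and $C'_j$ count the columns of type $j$ in the two experiments.

Comparing sampling with and without replacement, two columns of $Z'$ are within distance $\Oh{r^2/m}$ of independent bits. Hence $\mathrm{Var}(C'_j)=\Oh{b+b^2r^2/m}=\Oh{br}$. By Lemma~\ref{lem:F} for $F_m^{-1}$, two columns of $Z$ are within $m^{-100}$ of the same columns of $Z'$. So also $\E(C_j-\E C'_j)^2=\Oh{br}$. It follows that
\[
u:=\sum_j\bigl(|C_j-\E C'_j|+|C'_j-\E C'_j|\bigr)
\quad\text{satisfies}\quad \E u=\Oh{r^{3/2}b^{1/2}}.
\]
By the assumption on $k$, a column of $Z'$ has type $0$ or $s$ with probability at most $(1-1/r)^{s}+2^{-s}\le0.4$. So the expected number of mixed columns in $Z'$ is at least $0.6b$.

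\medskip\noindent\emph{Comparing the views.}
Row $i$ and the leftover comprise at most $b+r\le m^{63/64}$ positions. Fixing the $\sigma_c$ and applying Lemma~\ref{lem:F} to $F_m^{-1}$ shows that their contents in $Z$ and $Z'$ have distance at most $m^{-100}$. Couple $(Y,z)$ with $(Y',z')$ so that these contents agree, except with probability $m^{-100}$. By Markov's inequality, $u\le b/10$ except with probability $\Oh{r^{3/2}b^{-1/2}}$.

Condition on an outcome where both events hold. What remains of the two views is $\sum_cV_c$ and $\sum_cV'_c$, and these have the same total weight. After renumbering the $V'_c$, the types agree in all but at most $u$ columns. They agree and are mixed in at least $0.6b-u\ge b/2$ columns. We apply Lemma~\ref{lem:sums} below and average, using $\E\sqrt u\le\sqrt{\E u}$. Including the exceptional events, the distance is
\[
\Oh{r^{15/2}b^{-1/2}+r^{13/4}b^{-1/4}}=\Oh{r^8m^{-1/2}+r^{7/2}m^{-1/4}}=\Oh{m^{-9/64}}.\qedhere
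\]
\end{proof}

The last lemma uses Lindeberg's replacement method. Smoothing by binomial summands is a standard tool for lattice variables; see, e.g., \citet{BX99}.

\begin{lemma}\label{lem:sums}
Let $V_1,\ldots,V_b,V'_1,\ldots,V'_b$ be independent regular vectors such that $\sum_cV_c$ and $\sum_cV'_c$ have the same total weight. Suppose that $V_c$ and $V'_c$ have the same type for all but at most $u\le b$ indices, and the same mixed type for at least $b/2$ indices. Then the two sums have distance $\Oh{r^{15/2}b^{-1/2}+r^{5/2}\sqrt{u/b}}$.
\end{lemma}
\begin{proof}
We drop the last coordinate, which is determined by the total weight. For a signed measure $S$ on $\mathbb Z^{s-1}$, let $\nabla_aS$ be $S$ shifted by $e_a$, minus $S$.

Let $S$ be the law of a sum of $g=\floor{(b/2-1)/3}$ independent regular vectors of mixed type. Apply (c) with $a'$ the dropped coordinate. Given the choices of mixture components, the sum contains an independent summand $e_a\cdot\mathrm{Bin}(I,1/2)$, where $I\sim\mathrm{Bin}(g,r^{-3})$. The law $\mathrm{Bin}(I,1/2)$ is unimodal with maximum at most $(I+1)^{-1/2}$, and $\E[1/(I+1)]\le r^3/g$. Therefore
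\[
\|\nabla_aS\|\le\kappa:=2\sqrt{r^3/g}=\Oh{r^{3/2}b^{-1/2}}.
\]
The $\ell_1$ norm is submultiplicative under convolution. So if $S$ is the law of an independent sum that includes $3g$ such vectors, then $\|\nabla_aS\|\le\kappa$ and $\|\nabla_a\nabla_{a'}\nabla_{a''}S\|\le\kappa^3$.

First replace $V_c$ by $V'_c$, one index at a time, wherever the types agree. Let $S$ be the law of the sum of the other $b-1$ current vectors. Shifting by $v\in\{0,1\}^{s-1}$ is the operator $\prod_a(1+v_a\nabla_a)$, which equals
\[
1+\sum_av_a\nabla_a+\sum_{a<a'}v_av_{a'}\nabla_a\nabla_{a'}
+\sum_{a<a'<a''}v_av_{a'}v_{a''}\nabla_a\nabla_{a'}\nabla_{a''}\prod_{f>a''}(1+v_f\nabla_f).
\]
The last product is a shift and preserves norms. By (b), one replacement changes the law by $\Oh{r^2b^{-2}+r^3\kappa^3}$. All of them together change it by $\Oh{r^{15/2}b^{-1/2}}$.

Now let $T$ and $T'$ be the sums of the remaining $V_c$ and $V'_c$. They have the same total weight, so by (b) their means differ by at most $2u/b^2$ in each coordinate. Each coordinate has variance at most $u$. Hence $\E\|T-T'\|=\Oh{r\sqrt u}$. A unit shift changes the law of the sum of the matched vectors by at most $\kappa$. So replacing $T$ by $T'$ costs $\Oh{\kappa r\sqrt u}$.
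\end{proof}

\section{A Matching Lower Bound}\label{s:lower}

The lower bound holds for a much weaker task than set shuffling. Only $p$ batches of values are needed, and they only have to tolerate random crashes. We count probes, which may be adaptive, and all other computation is free.

\begin{theorem}\label{thm:lower}
Let $p\ge2$ and let $w\ge\max(2,\log N)$ be any word size. Suppose that each PE $i\in[p]$ computes a set $S_i\subseteq[N]$ of $t\ge1$ elements from $h$ without communication, and that these sets are always disjoint. Let $A$ contain each PE independently with probability $1/2$. Suppose that the total variation distance between $\bigcup_{i\in A}S_i$ and a uniform $t|A|$-subset of $[N]$, averaged over $A$, is at most $1/2$. Then the expected number $d$ of probes, averaged over the PEs, satisfies
\[
d\ge\frac1{512}\log\frac{\log p}{384\log(wN/p)}\ .
\]
\end{theorem}

The idea is as follows. After we fix the cells that are shared by more than $\Delta$ PEs, a typical output must still have entropy $\Omega(\log\Delta)$. But disjointness allows a cell shared by $\Delta'$ PEs to give each of them only about $\log\Delta'$ bits. So new probes are needed each time $\log\Delta$ doubles.

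\begin{proof}
Put $s=384\log(wN/p)\ge384$. We may assume $\log p\ge s$ and $d\le w$, since otherwise the claim is trivial. Define
\[
J=1+\floor{\log\frac{\log p}{s}},\qquad s_j=2^{J-j}s,\qquad \Delta_j=2^{s_j}\qquad(j\in1..J).
\]
Then $p\ge\Delta_1>\cdots>\Delta_J\ge w^{384}$.

Let $x_i=\min S_i$. We cut off every PE after $D=w^2$ probes, and put $y_i=x_i$ if PE $i$ has finished by then and $y_i=\bot$ otherwise. From now on, probes refer to the truncated runs, which involve only finitely many cells. Let $G_c$ be the set of PEs that probe cell $c$, and let $g_c=|G_c|$. Then $\E\sum_cg_c\le dp$. Note that $G_c$ is determined by the contents $h_{-c}$ of the other cells.

We reveal cells one at a time, in stages. Stage $j\in1..J$ repeatedly reveals the first unrevealed cell $c$ for which the expectation of $g_c$, given everything revealed so far, exceeds $\Delta_j$. It ends when there is no such cell. Stage $J+1$ reveals all remaining cells. Let $R_j$ be the set of cells revealed by the end of stage $j$, and let $W_j$ be the transcript of these cells and their contents. Each cell of $R_j$ had conditional expectation of $g_c$ above $\Delta_j$ when it was chosen, so
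\begin{equation}\label{eq:R}
\Delta_j\,\E|R_j|\le\E\sum_{c\in R_j}g_c\le dp\qquad(j\in1..J).
\end{equation}
Put
\[
H_j=\frac1p\sum_iH(y_i\mid W_j),\qquad d_j=\frac1p\,\E\sum_{c\in R_{j+1}\setminus R_j}g_c .
\]
Then $H_{J+1}=0$ and $\sum_{j=1}^Jd_j\le d$. Lemmas~\ref{lem:supply} and~\ref{lem:demand} below give
\[
\frac{s_j}{64}-1\le H_j\le\sum_{l=j}^J(2d_ls_l+2).
\]
We divide by $s_j$ and use $(2(J-j)+3)/s_j\le3/s\le1/128$. This yields
\[
\frac1{128}\le2\sum_{l=j}^Jd_l\,2^{j-l}.
\]
Summing over $j\in1..J$ gives $J/128\le4d$.
\end{proof}

\begin{lemma}\label{lem:supply}
In the setting of this proof, $H_j-H_{j+1}\le2d_js_j+2$ for all $j\in1..J$.
\end{lemma}
\begin{proof}
The \emph{territory} $T_c\subseteq[N]$ of cell $c$ is the set of values that the $y_i$ with $i\in G_c$ can take when $h_c$ varies and $h_{-c}$ stays fixed. We need two estimates:
\begin{equation}\label{eq:two}
\sum_c|T_c|\le2DN\quad\text{for every $h$},\qquad\qquad
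\E\sum_{c\notin R_j}g_c^2\le pD^2\Delta_j .
\end{equation}

For the first, fix $h$ and a value $v$ that lies in the territories of $a$ cells. For each such cell $c$, choose a content of $c$ and a PE in $G_c$ that then outputs $v$. Let $P_c\ni c$ be the set of at most $D$ cells probed in that run. Suppose that two of these cells satisfy $c'\notin P_c$ and $c\notin P_{c'}$. If we change both cells at once, both runs still take place. They belong to different PEs, because only one of them probes $c$, and both output $v$. This contradicts disjointness. Hence $\binom a2\le a(D-1)$, and so $a\le2D$.

For the second, let $Q_i$ be the set of cells outside $R_j$ that PE $i$ probes. Then
\[
\sum_{c\notin R_j}g_c^2=\sum_i\sum_{c\in Q_i}g_c\le D\sum_i\bigl|\{i':\text{PE $i'$ probes a cell of }Q_i\}\bigr|.
\]
Condition on $W_j$ and on the run of PE $i$. This fixes a set $Q=Q_i$ and its contents, and leaves the cells outside $R_j\cup Q$ independent and uniform. Whether a PE ever probes the fixed set $Q$ does not depend on the contents of $Q$. So the expected number of PEs that do is the same as given $W_j$ alone. This is at most $\sum_{c\in Q}\E[g_c\mid W_j]\le D\Delta_j$, which proves~\eqref{eq:two}.

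Now consider a partial transcript $\tau$ after which stage $j+1$ reveals cell $c$. Given $\tau$, the content $h_c$ is independent of $h_{-c}$. Given $h_{-c}$, the value $y_i$ is fixed if $i\notin G_c$, and otherwise it lies in $T_c\cup\{\bot\}$. Thus the mutual information satisfies
\[
\sum_iI(y_i;h_c\mid\tau)\le\sum_iI(y_i;h_c\mid h_{-c},\tau)\le\E\bigl[g_c\log(1+|T_c|)\bigm|\tau\bigr].
\]
By the chain rule,
\[
H_j-H_{j+1}\le\frac1p\,\E\sum_{c\in R_{j+1}\setminus R_j}g_c\log(1+|T_c|).
\]
We are done if $d_j=0$. Otherwise the weights $\Pr[h]\,g_c/(d_jp)$ define a probability distribution on the pairs $(h,c)$ in this sum. Write $1+|T_c|=g_c\cdot(1+|T_c|)/g_c$ and apply Jensen's inequality to the logarithm of each factor. By~\eqref{eq:two}, and since at most $Dp\le DN$ cells have $g_c>0$,
\[
H_j-H_{j+1}\le d_j\log\frac{D^2\Delta_j}{d_j}+d_j\log\frac{3DN}{d_jp}
=d_j\Bigl(s_j+\log\frac{3D^3N}p\Bigr)+2d_j\log\frac1{d_j}.
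\]
Finally, $\log(3D^3N/p)\le s\le s_j$ and $d_j\log(1/d_j)\le1$.
\end{proof}

\begin{lemma}\label{lem:demand}
In the same setting, $H_j\ge s_j/64-1$ for all $j\in1..J$.
\end{lemma}
\begin{proof}
Suppose not. By Markov's inequality, the average of $\Pr[y_i=\bot]$ is at most $d/D\le1/w$. Since $H(x_i\mid y_i)\le\Pr[y_i=\bot]\log N$, the average of $H(x_i\mid W_j)$ is at most $H_j+1<s_j/64$. We construct a test that distinguishes the pair $(A,\bigcup_{i\in A}S_i)$ from the \emph{ideal} pair $(A,S)$, in which $S$ is a uniform $t|A|$-subset.

Write $\Delta=\Delta_j$ and $\Lambda=\Delta^{1/4}\le p^{1/4}$. For each possible transcript $W$, define the lists
\[
L_i(W)=\{v:\Pr[x_i=v\mid W_j=W]\ge1/\Lambda\}.
\]
They have at most $\Lambda$ elements each. Let $\chi_i=1$ for $i\in A$ and $\chi_i=-1$ otherwise, and put
\[
X_W(A,S)=\sum_i\chi_i\,|L_i(W)\cap S|.
\]
The test accepts if $\bigl|2|A|-p\bigr|\le p^{2/3}$ and $X_W(A,S)\ge p/8$ for some $W$ with at most $8dp/\Delta$ cells.

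\medskip\noindent\emph{The real pair.}
Take $W=W_j$. By~\eqref{eq:R}, it is short enough with probability at least $7/8$. Moreover, $\Pr[x_i\notin L_i(W_j)]\le H(x_i\mid W_j)/\log\Lambda$, which is at most $1/16$ on average. So with probability at least $7/8$, at least $p/2$ PEs have $x_i\in L_i(W_j)$.

Fix an $h$ with both properties and let $a_{ii'}=|L_i(W_j)\cap S_{i'}|$. By disjointness, $\sum_{i'}a_{ii'}\le\Lambda$, and
\[
X_W=\frac12\sum_ia_{ii}+\frac12\sum_i\chi_i\sum_{i'}a_{ii'}+\frac12\sum_{i<i'}\chi_i\chi_{i'}(a_{ii'}+a_{i'i}).
\]
Over the choice of $A$, this has mean at least $p/4$ and variance at most $p\Lambda^2$. We apply Chebyshev's inequality to $X_W$ and to $|A|$. Since $p\ge2^{384}$, the test accepts with probability at least $3/4-64p^{-1/2}-p^{-1/3}>0.7$.

\medskip\noindent\emph{The ideal pair.}
Fix $W$, and condition on $S$ and on $|A|=k$ with $|2k-p|\le p^{2/3}$. Then $A$ is a uniform $k$-subset, and $X_W$ has mean at most $|2k-p|\Lambda\le p/16$. The inequality of \citet{Hoe63} for sampling without replacement gives
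\[
\Pr[X_W\ge p/8]\le\exp\Bigl(-\frac{2(p/32)^2}{k\Lambda^2}\Bigr)\le\exp\Bigl(-\frac p{512\sqrt\Delta}\Bigr).
\]
The transcripts are disjoint events, and one with $\ell$ cells has probability $2^{-w\ell}$. So the test considers at most $2^{8wdp/\Delta}$ of them. Since $d\le w$ and $w^{384}\le\Delta\le p$, it accepts with probability at most $\exp(-p/(1024\sqrt\Delta))<0.1$.

The two pairs thus have total variation distance greater than $1/2$. This distance is the average over $A$ in Theorem~\ref{thm:lower}, a contradiction.
\end{proof}

\begin{corollary}\label{cor}
Let $w=\Theta(\log N)$ and $n=pt$. Every sampler as in Theorem~\ref{thm:lower} needs average time $\Omega(n/p+\lambda)$ per PE. In particular, evaluating an $(n,1/2)$-set shuffle at one point, without state or preprocessing, takes time $\Omega(\lambda)$. So the time bound of Theorem~\ref{thm:upper} is optimal for all $n$ and $N$.
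\end{corollary}
\begin{proof}
Writing the output takes time $t\ge1$. This suffices if $t\ge\lambda$, and also if $n\le\sqrt N$, where $\lambda\le2$. Otherwise, for large $N$, we have $\log p=\Omega(\log N)$ and $\log(wN/p)=\Oh{\log\log N+\log(2N/n)}$. Theorem~\ref{thm:lower} then gives $d\ge\Omega(\lambda)-\Oh1$. For a set shuffle $\pi$, take $p=n$ and $S_i=\{\pi(i)\}$.
\end{proof}

\section{Generalizations}\label{s:gen}

In this section, $\pi$ is the permutation of Theorem~\ref{thm:upper}, and a \emph{sample} is a set within total variation distance $N^{-\alpha}$ of uniform.

\subsection{Load Balancing Without Communication}
Let PE $i\in[p]$ emit $\pi(i),\pi(i+p),\pi(i+2p),\ldots$ at its own pace. No value is ever repeated. Any collection of at most $n$ of these values is a sample, provided that their indices are chosen independently of $h$. For example, the PEs can stop at a deadline, or a consumer can keep the first $n$ values that arrive. Crashed PEs and lost messages need no repair. Fast PEs contribute more, up to their roughly $N/p$ indices. To keep the algorithm's own running time from depending on $h$, we pad each evaluation to its worst-case length.

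\subsection{Online Sampling and Deterministic Results}
With equally fast PEs, the sample $\pi([n])$ is generated in worst-case time $\Oh{\ceil{n/p}\lambda}$ and does not depend on $p$. If the sample size is not known in advance, we use the parameter $n=N$. Then each prefix of $\pi(0),\pi(1),\ldots$ is a sample, and the delay between values is $\Oh{\log\log N}$ in the worst case. The values are not sorted, so this does not settle the question of \citet{SLHSD18} about real-time generation in sorted order.

\subsection{Membership Queries}
A number $v$ belongs to $\pi([n])$ if and only if $\pi^{-1}(v)<n$. Hence any PE can test membership in time $\Oh\lambda$. Taking $[N]$ to be the set of vertex pairs gives a nearly uniform graph with exactly $n$ edges. The number of the $j$-th edge can be computed, and a numbered pair can be tested for adjacency, in worst-case time $\Oh\lambda$ without stored state.

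\section{Conclusions}\label{s:concl}

Sampling without replacement can tolerate arbitrary speeds and crashes with no communication, as long as these are independent of the hash function and an inverse polynomial error is acceptable. Computing one value costs $\Theta(\lambda)$. This is constant for $n\le N^{1-\Omega(1)}$ and doubly logarithmic for dense samples, which is exponentially less than the cost of a random permutation.

Our results are asymptotic. The constants in the analysis of Algorithm~G are far too large for practical use, and we have not implemented it. Algorithm~P remains preferable when all PEs are reliable and each generates many samples.

Three questions remain open. First, for PEs that produce whole batches, there is a gap between $\Oh{\lambda n/p}$ and $\Omega(n/p+\lambda)$, since work might be shared within a batch. Second, we do not know whether exact uniformity is possible in expected time $\Oh\lambda$. Third, a set shuffle makes each single set nearly uniform, and we have not analyzed the joint distribution of the images of several sets.

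\end{document}
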